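# Scheduled Shaping of Random Walk Metropolis: Unbounded Rates in the Diffusion Limit for Smooth, Light-Tailed, Non-Gaussian Block-I.I.D. Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negrea (2019) derived a Langevin limit for Random Walk Metropolis (RWM) on block-I.I.D. targets and bounded its convergence rate over all fixed proposal shapes. We determine what remains of these speed limits when the shape follows a deterministic schedule. Let the block density be $e^{-V}$, where $V$ is smooth, its derivatives of order at least two are bounded, and $|\nabla V|\to\infty$. If the density is Gaussian, no schedule beats covariance shaping. For every other such density, periodic schedules which correlate the proposals within groups of five blocks make the limiting diffusion converge at any prescribed exponential rate in $L^2$ operator norm. Large gains are confined to high accuracy. Whenever $\nabla V$ is Lipschitz, every schedule has worst-case error at least $(2-\lambda_\star t)/(2+\lambda_\star t)$ at time $t$, where $\lambda_\star$ is the best spectral gap of a fixed shape. Strongly log-concave examples show that this bound is sharp.

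## 1 Introduction

### 1.1 The shaping problem & schedules

A user of RWM with Gaussian proposals must choose both the size and the shape of the proposal covariance. When the target consists of many independent copies of a $k$-dimensional block, the two choices separate (Negrea, 2019). The best size gives an acceptance rate near 0.234, and each block then moves as a Langevin diffusion whose anisotropy is the chosen shape. In standardised time, no shape gives a spectral gap above $k/(\Gamma:\Sigma)\le1$, where $\Gamma$ is the covariance of a block and $\Sigma$ is its Fisher information. Gaussian blocks attain the value 1.

These bounds treat the shape as a constant. Every shape preserves the target, however, so one may also cycle through a list of shapes chosen in advance. Each step is still an ordinary RWM step with a symmetric proposal. We study how much this freedom improves on the best fixed shape.

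Our contributions all concern the diffusion limit.

(i) For smooth, light-tailed blocks (assumption (B) below) taken in groups of five, the supremum of the rates of periodic schedules is 1 if the block is Gaussian and is infinite otherwise. Gaussians are thus the fastest of these targets under fixed shaping and the slowest under scheduled shaping.

(ii) For every block with a Lipschitz score, we prove a speed limit which holds for all schedules, and we show that it is sharp.

(iii) Under the same assumption, a periodic schedule never has smaller asymptotic variance than its average shape.

The schedules in (i) depend on the target but not on the initial distribution. We prove that they exist and give no bound on their periods.

### 1.2 Outline of this work

Subsections 1.3 and 1.4 review earlier work and fix notation. Section 2 states the results and proves all but the non-Gaussian half of (i), which occupies Section 3. Section 4 proves an irreducibility theorem for anisotropic Langevin semigroups on which Section 3 relies. The appendix verifies some standard analytic facts.

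### 1.3 Previous work

The diffusion limit and the 0.234 rule are due to Roberts, Gelman and Gilks (1997). Negrea (2019) extended them to dependent blocks and arbitrary shapes, proved the speed limits above, and showed that covariance shaping is optimal for Gaussian blocks. Titsias (2023) and Hird and Livingstone (2023) study the choice of a fixed preconditioner, and Hird, Maire and Negrea (2026) study the cost of learning one.

Falk et al. (2026) analyse Langevin preconditioners which depend on time and position. Arnold and Signorello (2021) optimise non-reversible dynamics for Gaussian targets and ask what time-dependent coefficients can add. We use their formula for Gaussian propagator norms. Superexponential decay is known for parabolic bilinear control systems, with the control fitted to the initial condition (Alabau-Boussouira, Cannarsa and Urbani, 2021), and for particular solutions of advection–diffusion equations (Rowan, 2025). In our setting one schedule must serve all initial densities, the dynamics are reversible at every instant, and the control is a bounded matrix which does not depend on position.

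Our proofs borrow several ideas. Inserting a factor between two long products to equalise their singular values is the method of Bochi and Viana (2005) and Bochi and Morris (2015). Those papers perturb the matrices to obtain the factor, whereas we must find it among the given dynamics. The vector fields we generate are the non-reversible drifts of Hwang, Hwang-Ma and Sheu (2005), and producing them from slowly turning projections is a classical version of quantum Zeno dynamics. The role of non-Gaussianity parallels the universality theorem of Lloyd and Braunstein (1999). The proof of Theorem 2.4(a) is a continuous-time form of O'Donnell and Venkateswaran's (2021) proof of Gao's quantum union bound.

### 1.4 Notation and Definitions

Let $\pi=e^{-V}$ be a probability density on $\mathbb R^k$. Subscripts on $V$ denote partial derivatives. We always make the first of the following assumptions, and make the second where stated.

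**Assumption (A1).** $\nabla V$ is Lipschitz.

**Assumption (B).** $V$ is smooth, each of its derivatives of order at least two is bounded, and $|\nabla V(x)|\to\infty$ as $|x|\to\infty$.

For example, (B) holds for logistic regression posteriors with Gaussian priors, and for finite Gaussian mixtures with a common covariance.

Put $\Sigma=\operatorname{Var}_\pi(\nabla V)$, let $\Gamma$ be the covariance of $\pi$, and write $\Lambda:\Sigma=\operatorname{Tr}(\Lambda\Sigma)$. For $\Lambda\succeq0$ define
$$A_\Lambda f=-\Lambda:\nabla^2f+\nabla V'\Lambda\nabla f,\qquad \mathcal E_\Lambda(f,g)=\mathbb E_\pi[\nabla f'\Lambda\nabla g].$$

We use the following theorem of Negrea (2019). Run stationary RWM on $\pi^{\otimes d}$, making $\mathcal N(0,\frac{l^2}{d-1}I_d\otimes\Lambda)$ proposals at rate $kd$, with $\Lambda\succ0$. Under (A1), the first block converges weakly as $d\to\infty$ to the diffusion with generator $-kl^2\Phi(-l\sqrt{\Lambda:\Sigma}/2)A_\Lambda$. If $\Lambda:\Sigma=k$, the optimal $l$ gives acceptance rate $\approx0.234$ and generator $-\kappa A_\Lambda$, where $\kappa\approx0.66$ is universal. We absorb $\kappa$ into the unit of time.

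A *schedule* is a piecewise constant map $t\mapsto\Lambda(t)\succ0$ with $\Lambda(t):\Sigma=k$ and finitely many jumps on bounded intervals. Its propagator solves $\partial_tU_t=-A_{\Lambda(t)}U_t$, $U_0=I$, and evolves densities relative to $\pi$. The possible propagators form the semigroup $\mathcal S(\pi)$ of products
$$U=e^{-A_{\Lambda_n}}\cdots e^{-A_{\Lambda_1}},\qquad \Lambda_i\succ0,$$
where this product has *duration* $T=\sum_i\Lambda_i:\Sigma/k$. The semigroup consists of contractions of $L^2(\pi)$ and is closed under adjoints. Its strong closure $\overline{\mathcal S}(\pi)$ is again a semigroup.

Let $\|U\|_0$ be the operator norm on mean-zero functions. Define
$$\lambda_\star(\pi)=\sup_{\Lambda:\Sigma=k}\operatorname{gap}(A_\Lambda),\qquad \rho(\pi)=\sup_{U\in\mathcal S(\pi),\,T>0}\frac{-\log\|U\|_0}{T}.$$
These are the optimal rates of fixed shapes and of periodic schedules.

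*Grouping* $m$ blocks means replacing $\pi$ by $\pi^{\otimes m}$ and $k$ by $mk$. This changes neither the full target nor the number of proposals per unit time. It does not help fixed shapes: $\lambda_\star(\pi^{\otimes m})=\lambda_\star(\pi)$. One inequality is tensorisation. For the other, test with functions of the block $i$ for which $\Lambda_{ii}:\Sigma$ is smallest.

**Proposition 1.1 (Consequences of assumption (B)).** *Under (B), the following hold for $\pi$ and for each $\pi^{\otimes m}$.*

*(a) Multiplication by $\sqrt\pi$ carries $A:=A_I$ to $-\Delta+q$, where $q=|\nabla V|^2/4-\Delta V/2\to\infty$. The operator $A$ has compact resolvent, and no eigenfunction vanishes on a non-empty open set. The density is bounded and has an exponential moment.*

*(b) Let $\mathcal D$ be the space of smooth functions which lie in $L^2(\pi)$ together with all their derivatives. It is preserved by differentiation and by multiplication by derivatives of $V$. It equals $\bigcap_n\operatorname{Dom}(A_\Lambda^n)$ for every $\Lambda\succ0$.*

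*(c) $\overline{\mathcal S}(\pi)$ contains $e^{-A_\Lambda}$ for every $\Lambda\succeq0$, and the conditional expectation given any linear image of $x$.*

## 2 Main Results

### 2.1 Optimal Rates of Scheduled Shaping

**Theorem 2.1 (Gaussian dichotomy).** *Assume (B).*

*(a) If $\pi$ is Gaussian, then $\|U_t\|_0\ge e^{-t}$ for every $m$ and every schedule for $\pi^{\otimes m}$. Hence $\rho(\pi^{\otimes m})=\lambda_\star(\pi)=1$.*

*(b) If $\pi$ is not Gaussian, then $\rho(\pi^{\otimes5})=\infty$.*

*Proof of (a).* Since $\pi^{\otimes m}$ is Gaussian, we may take $m=1$ and centre $\pi$. Then $A_\Lambda(v'x)=(\Sigma\Lambda v)'x$. So $U_t$ preserves the $k$-dimensional space of linear functions and has determinant $e^{-kt}$ there. It therefore has an eigenvalue of modulus at least $e^{-t}$. The fixed shape $\Gamma$ attains equality. ∎

Part (b) is proved in Section 3.

**Corollary 2.2 (Superexponential convergence).** *If $\pi$ is non-Gaussian and satisfies (B), then some schedule for $\pi^{\otimes5}$ has $t^{-1}\log\|U_t\|_0\to-\infty$.*

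*Proof.* Choose $W_n$ of duration $T_n$ with $\|W_n\|_0\le e^{-nT_n}$. In stage $n$, repeat $W_n$ for longer than $T_{n+1}$ plus the length of all earlier stages. At any time $t$ in stage $n+1$, completed copies of $W_n$ and $W_{n+1}$ fill at least half of $[0,t]$. Thus $\|U_t\|_0\le e^{-nt/2}$. ∎

The propagators $U_t$ do describe scheduled RWM. Let $U_t^d$ evolve densities relative to $\pi^{\otimes d}$ under RWM with shape $\Lambda(t)$, optimal $l$, and proposal rate $kd/\kappa$.

**Proposition 2.3 (Limit of scheduled RWM).** *Assume (A1), and regard $f\in L^2(\pi)$ as a function of the first block. For each schedule and each $t$, $\|U^d_tf-U_tf\|_{L^2(\pi^{\otimes d})}\to0$ as $d\to\infty$.*

*Proof.* For a constant schedule, reversibility gives
$$\|U^d_tf-U_tf\|^2=\langle f,U^d_{2t}f\rangle-2\langle U_tf,U_t^df\rangle+\|U_tf\|^2.$$
If $f$ is bounded and continuous, so is $U_tf$, and the right side tends to zero by Negrea's theorem. All the operators are contractions, so the conclusion extends to $f\in L^2(\pi)$ and to finite compositions. ∎

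### 2.2 Speed Limits for All Schedules

**Theorem 2.4 (Speed limits).** *Assume (A1). Fix a schedule and $t>0$, and put $\bar\Lambda=t^{-1}\int_0^t\Lambda(s)\,ds$.*

*(a) We have*
$$\|U_t\|_0\ge\frac{2-\lambda_\star t}{2+\lambda_\star t}.$$

*(b) If $\mathbf X$ is the scheduled diffusion started from $\pi$, and $f\in L^2(\pi)$ has mean zero, then*
$$\operatorname{Var}\Big(\frac1t\int_0^tf(\mathbf X(s))\,ds\Big)\ge\big\langle f,(1+\tfrac t2A_{\bar\Lambda})^{-1}f\big\rangle .$$

*Proof.* (a) Let $\lambda>\lambda_\star$. Since $\bar\Lambda:\Sigma=k$, there is a mean-zero unit vector $f$ with $\mathcal E_{\bar\Lambda}(f,f)\le\lambda$. Put $u_s=U_sf$ and $c=\langle f,u_t\rangle$. The energy identity gives
$$2\int_0^t\mathcal E_{\Lambda(s)}(u_s,u_s)\,ds=1-\|u_t\|^2\le1-c^2.$$
By Cauchy–Schwarz,
$$(1-c)^2=\Big(\int_0^t\mathcal E_{\Lambda(s)}(f,u_s)\,ds\Big)^2\le\frac{\lambda t}{2}(1-c^2).$$
Hence $c\ge(2-\lambda t)/(2+\lambda t)$. Now let $\lambda\downarrow\lambda_\star$.

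(b) Let $v_s$ solve $\partial_sv_s=f-A_{\Lambda(s)}v_s$ with $v_0=0$. The variance of $\int_0^tf(\mathbf X(s))\,ds$ is
$$\mathsf V=2\int_0^t\langle f,v_s\rangle\, ds=\|v_t\|^2+2\int_0^t\mathcal E_{\Lambda(s)}(v_s,v_s)\,ds.$$
For $g=(1+\frac t2A_{\bar\Lambda})^{-1}f$, Cauchy–Schwarz gives
$$t\langle f,g\rangle=\langle v_t,g\rangle+\int_0^t\mathcal E_{\Lambda(s)}(v_s,g)\,ds\le\sqrt{\mathsf V}\sqrt{\|g\|^2+\tfrac t2\mathcal E_{\bar\Lambda}(g,g)}=\sqrt{\mathsf V\langle f,g\rangle}.\qquad∎$$

For a periodic schedule, multiply (b) by $t$ and let $t\to\infty$ through whole periods. The right side tends to $2\langle f,A_{\bar\Lambda}^{-1}f\rangle$, which is the asymptotic variance of the fixed shape $\bar\Lambda$.

### 2.3 Sharpness of the Speed Limit

**Theorem 2.5 (Extremal schedules).** *Let $k\ge2$, $0<s\le2$ and $\varepsilon>0$. There are a strongly log-concave product density on $\mathbb R^k$ satisfying (A1) and a schedule such that*
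$$\|U_t\|_0\le\frac{2-s}{2+s}+\varepsilon\qquad\text{for all }t\ge s\,\frac{\Gamma:\Sigma}{k}.$$

Since $\lambda_\star\le k/(\Gamma:\Sigma)$, this includes $t=s/\lambda_\star$, so Theorem 2.4(a) is sharp. When $s=2$ the error is at most $\varepsilon$ at a time when every fixed shape still has error at least $e^{-2}$.

*Proof.* We first construct the matrices. Put $p=2/(2+s)$ and
$$u(\tau)=\big(1-p\tau,\ p\sqrt{\tau(s-\tau)},\ 0,\dots,0\big),\qquad w=-\dot u/p,\qquad 0<\tau<s.$$
Then $|u|^2=1-2p^2\tau$, so $w'u=p$ and $\dot u=-ww'u$. Also $(ww')_{11}=1$. The solution matrix $B_\delta$ of $\dot x=-ww'x$ on $[\delta,s-\delta]$ is a contraction sending $u(\delta)$ to $u(s-\delta)$. Therefore $e_1'B_\delta e_1\to(2-s)/(2+s)$ as $\delta\to0$.

Multiply $B_\delta$ on both sides by $e^{-K(I-e_1e_1')}$, which tends to $e_1e_1'$ as $K\to\infty$. Then discretise time and add small multiples of $I$ to the exponents. We obtain $\Lambda_1,\dots,\Lambda_r\succ0$ and $\delta>0$ with
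$$\delta+\sum_i(\Lambda_i)_{11}<s,\qquad\beta:=\|e^{-\Lambda_r}\cdots e^{-\Lambda_1}\|<\frac{2-s}{2+s}+\varepsilon.$$
For the standard Gaussian $\gamma$, the operator $W=e^{-A_{\Lambda_r}}\cdots e^{-A_{\Lambda_1}}$ has $\|W\|_0=\beta$ (Arnold and Signorello, 2021, Theorem 2.8).

Now take
$$\pi_n\propto\exp\big(-|x|^2/2-K_n(|x_1|-n)_+^2/2\big).$$
Then $\Sigma_n=\operatorname{diag}(J_n,1,\dots,1)$ with $J_n=1+K_n\pi_n(|x_1|>n)$. For fixed $n$ this probability is of order $K_n^{-1/2}$, so we may choose $K_n$ with $J_n\to\infty$. We have $\pi_n\le(1+o(1))\gamma$ and $\pi_n/\gamma\to1$ locally uniformly, so $\Gamma_n\to I$. Let $W_n$ be the same product as $W$, formed for $\pi_n$. For large $n$, the duration of $W_ne^{-\delta A}$ is less than $s\,\Gamma_n:\Sigma_n/k$. It remains to show that $\limsup\|W_ne^{-\delta A}\|_0\le\beta$.

Let $f_n$ be mean-zero unit vectors in $L^2(\pi_n)$ and put $g_n=e^{-\delta A}f_n$, so that $\|\nabla g_n\|^2\le1/\delta$. Since $-x'\nabla\log\pi_n\ge|x|^2$, integration by parts gives $\mathbb E_{\pi_n}[|x|^2g_n^2]\le2k+4/\delta$. By Rellich's theorem, any subsequence has a further subsequence along which $\|g_n-g\|_{L^2(\pi_n)}\to0$, where $g$ has mean zero and norm at most 1 under $\gamma$.

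The diffusions for $\pi_n$ and $\gamma$ agree until $|x_1|$ reaches $n$. Hence $W_n\varphi\to W\varphi$ pointwise and boundedly for $\varphi\in C_c$. Approximating $g$ by such $\varphi$ gives $\limsup\|W_ng_n\|\le\|Wg\|\le\beta$. ∎

## 3 Proof of Theorem 2.1(b)

### 3.1 Definitions

Throughout Sections 3 and 4, $\pi$ is non-Gaussian and satisfies (B). Write $\mathcal S_m=\mathcal S(\pi^{\otimes m})$ and denote the blocks by $y_1,\dots,y_m$. Let $E_J$ be conditional expectation given the blocks in $J$. A subscript on an inner product lists the blocks integrated out.

If $\pi$ is symmetric about some point, move that point to the origin. The *sectors* of $L^2(\pi^{\otimes m})$ are then the odd functions and the even mean-zero functions, under simultaneous reflection of all blocks. Otherwise there is one sector, consisting of all mean-zero functions. Sectors are preserved by $\overline{\mathcal S}_m$, and we identify corresponding sectors for different $m$.

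Let $P_\lambda$ be the spectral projections of $A$ on one block. A superscript $(i)$ makes an operator act on block $i$. The operators $P^{(i)}_\lambda$ and $E_J$ preserve $\mathcal D$, as do schedules run on a subset of the blocks. This follows from Proposition 1.1(b), since each of their factors commutes with some $A_\Lambda$, $\Lambda\succ0$.

Put $h=\Delta V$. This function is not constant, since otherwise each $V_{uv}$ would be bounded and harmonic, and $V$ would be quadratic. Label the coordinates so that $h_1:=\partial_1h\not\equiv0$.

Let $\partial_{iu}$ differentiate in coordinate $u$ of block $i$. Its adjoint is $\partial_{iu}^*=-\partial_{iu}+V_u(y_i)$. For $i\ne j$, define on $\mathcal D$
$$D_{iu}=\tfrac12(\partial_{iu}-\partial_{iu}^*),\qquad S_{ij}^{uv}=\partial_{iu}^*\partial_{jv}+\partial_{jv}^*\partial_{iu},$$
$$R_{ij}^{uv}=\partial_{iu}^*\partial_{jv}-\partial_{jv}^*\partial_{iu}=V_u(y_i)\partial_{jv}-V_v(y_j)\partial_{iu}.$$
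Omitted superscripts are $11$. Operators on different blocks commute, and $[\partial_{iu},\partial_{iu}^*]=V_{uu}(y_i)$. For distinct blocks $i,j,l,n$, expanding the brackets therefore gives
$$\sum_w[S_{li}^{wu},S_{lj}^{wv}]=-\sum_w[R_{li}^{wu},R_{lj}^{wv}]=h(y_l)R_{ij}^{uv},\tag{1}$$
$$[S_{nl}^{w1},\,h(y_l)R_{ij}^{uv}]=-2D_{nw}\,h_1(y_l)R_{ij}^{uv},\tag{2}$$
$$\sum_{u,v}[R_{ij}^{uv},S_{ij}^{uv}]=2h(y_j)A^{(i)}-2h(y_i)A^{(j)}.\tag{3}$$

Let $\mathfrak L$ be the Lie algebra generated by all the $A_\Lambda$. It contains the $S_{ij}^{uv}$. By (1) and (2), it contains
$$D_{1w}Y^{uv},\qquad\text{where }Y^{uv}:=h_1(y_4)R_{23}^{uv}.\tag{4}$$

We will use three elementary facts.

- **(F1)** $\partial_{iu}^*$ is injective on $\mathcal D$. If $\partial_{iu}^*g=0$, then $g$ times the density is integrable and constant along lines.
- **(F2)** If $Y^{uv}g\ne0$, then $(Y^{uv})^ng\ne0$ for all $n$. This follows from skew-symmetry.
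- **(F3)** If $g=g(y_2)$ and $\langle V_1,g\rangle\neq0$, then $Yg\ne0$. Indeed $Yg=-h_1(y_4)V_1(y_3)\partial_1g(y_2)$, and $\mathbb E\,\partial_1g=\langle V_1,g\rangle$.

### 3.2 A General Acceleration Theorem

**Proposition 3.1 (Criterion for unbounded rates).** *Let $\mathcal S$ be a semigroup of contractions of an infinite-dimensional real Hilbert space, with durations which add under composition. Suppose that:*

*(i) the space is a finite orthogonal sum of invariant subspaces, called sectors;*

*(ii) $e^{-tA}\in\mathcal S$ has duration $t$ for all $t\ge0$, where $A\ge0$ is self-adjoint with compact resolvent;*

*(iii) each element of $\mathcal S$ is joined to $I$ by a strongly continuous path in $\mathcal S$ with bounded durations;*

*(iv) the map $W\mapsto\det[\langle g_a,Wf_b\rangle]_{a,b\le j}$ takes both signs on $\mathcal S$ whenever $(f_a)_{a\le j}$ and $(g_a)_{a\le j}$ are linearly independent families of finite sums of eigenvectors of $A$, with $f_a$ and $g_a$ in a common sector for each $a$.*

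*Then $-T^{-1}\log\|U\|$ is unbounded over $U\in\mathcal S$, where $T$ is the duration of $U$.*

*Proof.* For a compact operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the exterior power $\wedge^j$ has norm $\sigma_1\cdots\sigma_j$. Fix $N$. Call $s\in[0,\infty)^N$ *attainable* if there are $U_n\in\mathcal S$ of durations $T_n\to\infty$ with
$$\|\wedge^iU_n\|\le e^{-s_iT_n+o(T_n)},\qquad1\le i\le N.$$
Attainable vectors form a closed set. By (ii), $(0,\dots,0,\nu_1+\dots+\nu_N)$ is attainable, where $\nu_i\uparrow\infty$ are the eigenvalues of $A$. Put $s_0=0$.

We claim that, for $1\le j<N$, attainability is preserved when $s_j$ is replaced by $\beta=(s_{j-1}+s_{j+1})/2$. Making these replacements cyclically is the Gauss–Seidel iteration for a discrete Dirichlet problem, and it converges to $s_j=js_N/N$. So the claim makes $s_1=(\nu_1+\dots+\nu_N)/N$ attainable, which is unbounded in $N$.

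To prove the claim, fix $\alpha>0$ and put $\tilde U_n=e^{-\alpha T_nA}U_ne^{-\alpha T_nA}$. It suffices to attain the new vector divided by $1+2\alpha$. If $\sigma_j(\tilde U_n)\le e^{-\beta T_n}$ infinitely often, the $\tilde U_n$ already do this.

Otherwise, take the first $j$ singular pairs $\tilde U_ng_{n,a}=\sigma_af_{n,a}$, choosing each pair within one sector. The components of these unit vectors in the spectral subspace $\{A>(\beta+1)/\alpha\}$ have norm at most $e^{-(\beta+1)T_n}/\sigma_j\le e^{-T_n}$. Along a subsequence, they therefore converge to orthonormal families to which (iv) applies.

Choose two elements of $\mathcal S$ giving opposite signs for the limiting families. They still give opposite signs for large $n$. By (iii) and the intermediate value theorem, there are $W_n\in\mathcal S$ of bounded duration with
$$\det[\langle g_{n,a},W_nf_{n,b}\rangle]=0.$$
Write $\wedge^j\tilde U_n=M+Q$, where $M$ is the leading rank-one term and $\|Q\|\le\sigma_1\cdots\sigma_{j-1}\sigma_{j+1}$. The vanishing determinant says that $M(\wedge^jW_n)M=0$. Hence
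$$\|\wedge^j(\tilde U_nW_n\tilde U_n)\|\le2\|Q\|\,\|\wedge^j\tilde U_n\|\le2\|\wedge^{j-1}\tilde U_n\|\,\|\wedge^{j+1}\tilde U_n\|.$$
For $i\ne j$ we use $\|\wedge^i(\tilde U_nW_n\tilde U_n)\|\le\|\wedge^iU_n\|^2$. The duration is $2(1+2\alpha)T_n+O(1)$, and the claim follows. ∎

We apply this to $\mathcal S_5$ acting on mean-zero functions. Premise (i) holds by definition. Premise (ii) holds for a normalised multiple of the identity shape. Premise (iii) follows by scaling all the matrices in a product down to zero.

### 3.3 Verifying Premise (iv) of Proposition 3.1

We first compress the two families into blocks 1 and 2. We then construct weak transfers from block 1 to block 2 whose signs can be chosen freely. Combining $j$ such transfers gives a determinant of either sign. We use Theorem 4.1, which says that $\mathcal S_4$ acts irreducibly on each sector.

#### 3.3.1 Compression into One Block

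**Lemma 3.2.** *For every finite-dimensional space $F\subset\mathcal D$ of functions of five blocks, there is $W\in\mathcal S_5$ such that $E_1W$ is injective on $F$.*

*Proof.* Choose $W$ to maximise the rank $r$ of $E_1W$ on $F$, and suppose $r<\dim F$. Since $W$ is injective, $WF$ contains $f\ne0$ with $E_1f=0$. It also contains $f_1,\dots,f_r$ whose images under $E_1$ span an $r$-dimensional space $G$.

Let $W'\in\mathcal S_4$ act on blocks 2–5, so that $E_1W'=E_1$. Put $\xi=W'f\wedge W'f_1\wedge\dots\wedge W'f_r$. By maximality of $r$ and continuity,
$$\wedge^{r+1}(E_1U)\,\xi=0\qquad\text{for all }U\in\overline{\mathcal S}_5.$$
Consider the elements of the algebraic exterior power of $\mathcal D$ which have this property. Differentiating $Ue^{-tA_\Lambda}$ at $t=0$ shows that they are stable under the action of $A_\Lambda$ by the Leibniz rule. They are therefore stable under $\mathfrak L$. Taking $U=I$ and using $E_1W'f=0$, we get
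$$E_1LW'f\in G\qquad\text{for all }L\in\mathfrak L.\tag{5}$$

Let $Z=D_{11}Y$, which lies in $\mathfrak L$ by (4). Since $E_1Z=0$, the $n$-fold bracket $L=[\cdots[S_{12},Z],\dots,Z]$ satisfies $E_1L=E_1S_{12}Z^n$. Also $E_1S_{12}g=\partial_{11}^*\langle V_1(y_2),g\rangle_{2345}$. So (5) becomes
$$\partial_{11}^*D_{11}^n\langle\psi,f\rangle_{2345}\in G\qquad\text{for }\psi=W'^*Y^nV_1(y_2).\tag{6}$$
For non-zero $g\in\mathcal D$, the functions $D_{11}^ng$, $n\ge0$, are linearly independent, as one sees from the Fourier transform of $g\sqrt\pi$. With (F1), this shows that the preimage of $G$ under $\partial_{11}^*D_{11}^n$ is finite-dimensional, hence closed. Now $Y^nV_1(y_2)$ is non-zero by (F2) and (F3). By Theorem 4.1, (6) extends to all $\psi$ in its sector.

When $\pi$ is symmetric, $Y$ reverses parity. So in either case each sector occurs for infinitely many $n$. Since $f\neq0$ and $E_1f=0$, some $\psi$ in some sector has $g=\langle\psi,f\rangle_{2345}\ne0$. Then $G$ contains infinitely many of the independent functions $\partial_{11}^*D_{11}^ng$, a contradiction. ∎

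#### 3.3.2 Flows from Slowly Turning Shapes

The vector fields $R_{ij}^{uv}$ are Lipschitz, and their flows preserve the product measure. Write $e^{tR}$ for the unitary operator of composition with the flow of $R$.

**Lemma 3.3.** *For distinct $i,j\le4$ and all $t\in\mathbb R$, $\ e^{tR_{ij}^{uv}}E_{1234}\in\overline{\mathcal S}_5$.*

*Proof.* Let $y=(y_1,\dots,y_4)$, with density $\mu$. Let $z$ be the first coordinate of block 5, centred, with variance $\sigma^2$. For $a\in\mathbb R^{4k}$, let $E^a\in\overline{\mathcal S}_5$ be conditional expectation given $y+az$. The function
$$M(a,x)=\mathbb E[z\mid y+az=x]=\frac{\mathbb E[z\,\mu(x-az)]}{\mathbb E[\mu(x-az)]}$$
is smooth, because the derivatives of $\mu$ grow at most polynomially and $z$ has all moments. Locally uniformly in $x$,
$$M(a,x)=-\sigma^2a'\nabla\log\mu(x)+O(|a|^2).\tag{7}$$

Let $a(s)$ be a polygonal loop based at 0, and let $f\in C_c^\infty$. Suppose that the solutions of $\dot x=M(a,x)\dot a$ starting near the support of $f$ exist along the whole loop. Transporting $f$ along them gives a compactly supported $F(s,x)$, smooth on each side of the polygon, with $\partial_sF+M\,\dot a'\nabla F=0$.

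On one side, put $x=y+a(s+\delta)z$. Taylor's formula gives
$$F(s,y+a(s)z)=F(s+\delta,x)-\delta\,(\partial_sF+z\,\dot a'\nabla F)(s+\delta,x)+O(\delta^2(1+z^2)).$$
The operator $E^{a(s+\delta)}$ removes the term of order $\delta$. Hence the product of the $E^{a(s)}$ along a partition of mesh $\delta$ sends $f$ to its transport around the loop, with $L^2$ error $O(\delta)$.

Take the loop to be a square of side $\epsilon$ in the coordinates $(i,u)$ and $(j,v)$. By (7), one circuit displaces $x$ by $\pm\sigma^2\epsilon^2R_{ij}^{uv}(x)+O(\epsilon^3)$, locally uniformly, with the sign set by the orientation. Make $N$ circuits, where $N\sigma^2\epsilon^2=|t|$. This is a consistent Euler scheme for a Lipschitz field. For large $N$ the solutions therefore exist from any given compact set, and the resulting map and its inverse converge locally uniformly to the flows at times $\mp t$. Thus $e^{tR_{ij}^{uv}}$ is approximated on any finite subset of $C_c^\infty$, which suffices. ∎

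Let $\mathfrak k$ be the Lie algebra generated by the $R_{ij}^{uv}$ with $i,j\le4$. For every $Z\in\mathfrak k$ there are finite products $K_Z(\epsilon)$ of these flows with
$$K_Z(\epsilon)f=f+\epsilon Zf+o(\epsilon)\quad\text{in }L^2\text{ as }\epsilon\downarrow0,\qquad f\in\mathcal D.\tag{8}$$
Indeed, on $\mathcal D$ the flows have Taylor expansions of every order with coefficients in $\mathcal D$, so their products expand as formal power series do. For a bracket of length $n$, use the corresponding nested group commutator at time $\epsilon^{1/n}$. For linear combinations, rescale or reverse a flow and take products.

**Lemma 3.4 (Rank-one transfers).** *For each sector there are a non-zero $r\in\mathcal D$ in that sector of $L^2(\pi)$ and a $Z\in\mathfrak k$ such that*
$$\langle g(y_2),Zf(y_1)\rangle=\langle r,f\rangle\langle r,g\rangle\qquad\text{for all }f,g\in\mathcal D.$$

*Proof.* For the odd sector, or when there is only one sector, take $r=V_1$ and $Z=-R_{12}$.

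For the even sector, (1) shows that $\mathfrak k$ contains
$$Z'=[R_{42},h(y_2)R_{13}]=V_1(y_4)h_1(y_2)R_{13},$$
$$Z''=[R_{41},h(y_1)R_{23}]=V_1(y_4)h_1(y_1)R_{23}.$$
Since $Z''$ is skew-symmetric and annihilates $f(y_1)$,
$$\langle g(y_2),[Z',Z'']f(y_1)\rangle=\langle Z''g(y_2),Z'f(y_1)\rangle=\Sigma_{11}^2\,\langle h_1,\partial_1f\rangle\langle h_1,\partial_1g\rangle.$$
Take $Z=\Sigma_{11}^{-2}[Z',Z'']$ and $r=\partial_1^*h_1$. This $r$ is even, has mean zero, and is non-zero by (F1). ∎

#### 3.3.3 Changing the Sign of the Determinant

Let $\mathcal B$ be the set of operators $E_1WE_1$ on $L^2(\pi)$, with $W\in\mathcal S_4$. It is closed under adjoints. Its elements fix constants and preserve both $\mathcal D$ and the sectors.

**Lemma 3.5.** *Let $f_1,\dots,f_j\in\mathcal D$ be linearly independent functions of one block, each lying in a sector. Let $r_a$ be the function of Lemma 3.4 for the sector of $f_a$. Then there are $B_1,\dots,B_j\in\mathcal B$ with*
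$$\det[\langle r_a,B_a\cdots B_1f_b\rangle]_{a,b\le j}\ne0.$$

*Proof.* Let $F$ be the span of the $f_b$. We choose the $B_a$ in turn, keeping $B_a\cdots B_1$ injective on $F$ and the functionals $\ell_a=\langle r_a,B_a\cdots B_1\,\cdot\,\rangle$ independent on $F$.

Each $\ell_b$ vanishes on the sectors other than its own. By counting dimensions, some non-zero $f\in F$ in the sector of $r_a$ is annihilated by $\ell_1,\dots,\ell_{a-1}$. By Theorem 4.1, there is $W\in\mathcal S_4$ with $\langle r_a,WB_{a-1}\cdots B_1f\rangle\neq0$.

Let $W_\tau$ be obtained by multiplying every matrix in $W$ by $\tau$. The corresponding inner product is analytic in $\tau>0$, so it is non-zero for arbitrarily small $\tau$. For small $\tau$, the operator $E_1W_\tau E_1$ is also injective on $B_{a-1}\cdots B_1F$, by strong continuity. Take this operator as $B_a$. ∎

We can now verify (iv). Apply Lemma 3.2 to the span of the $f_a$, obtaining $E_1W$. Apply it with block 2 in place of block 1 to the span of the $g_a$, obtaining $E_2W'$. We may compose with $E_1W$ on the right and $W'^*E_2$ on the left. So we may assume that $f_a=f_a(y_1)$ and $g_a=g_a(y_2)$, both families still being independent, in $\mathcal D$, and in their original sectors.

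Lemma 3.5 gives $B_1,\dots,B_j$ for the $f_a$. Applied to the $g_a$ in reverse order, it gives $C_j,\dots,C_1$. Thus the matrices
$$\mathsf F_{ab}=\langle r_a,B_a\cdots B_1f_b\rangle,\qquad\mathsf G_{ab}=\langle r_a,C_a\cdots C_jg_b\rangle$$
are invertible. Let $Z_a$ be the transfer associated with $r_a$, and choose signs $\theta_a=\pm1$. Define
$$T_a(\epsilon)=(I\otimes C_a^*)\,E_{12}\,K_{\theta_aZ_a}(\epsilon)\,(B_a\otimes I)\,E_{12}.$$
This belongs to $\overline{\mathcal S}_5$. For $B_a\otimes I$, run a schedule on blocks 1, 3, 4, 5 while block 2 is idle, and treat $I\otimes C_a^*$ likewise. The middle factor is supplied by Lemma 3.3.

Expand $T(\epsilon)=T_j(\epsilon)\cdots T_1(\epsilon)$ using (8). The term of order zero sends $f_b$ to a function of $y_1$, which is orthogonal to every $g_c(y_2)$. By Lemma 3.4,
$$\langle g_c,T(\epsilon)f_b\rangle=\epsilon\sum_a\theta_a\mathsf G_{ac}\mathsf F_{ab}+o(\epsilon).$$
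The determinant is therefore
$$\epsilon^j\,\theta_1\cdots\theta_j\,\det\mathsf F\,\det\mathsf G+o(\epsilon^j).$$
It takes both signs on $\overline{\mathcal S}_5$, and hence on $\mathcal S_5$. This verifies (iv) and proves Theorem 2.1(b), given Theorem 4.1. ∎

## 4 Irreducibility of Anisotropic Langevin Semigroups

### 4.1 The Irreducibility Theorem

**Theorem 4.1 (Irreducibility).** *Let $\pi$ be non-Gaussian and satisfy (B). Then no sector of $L^2(\pi^{\otimes4})$ has a non-zero proper closed subspace invariant under $\mathcal S_4$.*

For a Gaussian, by contrast, the Hermite polynomials of each degree span an invariant subspace.

On one block, put $D_u=\partial_u-V_u/2$. A *word of length $n$* is a finite-rank operator $P_{\lambda_0}D_{u_1}P_{\lambda_1}\cdots D_{u_n}P_{\lambda_n}$. Up to sign, products and adjoints of words are words or zero. Let $\mathcal K_+$ and $\mathcal K_-$ be the closed spans of the functions $w1$, over words $w$ of even and odd length respectively.

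**Lemma 4.2.** *If $\pi$ is symmetric, then $\mathcal K_+$ and $\mathcal K_-$ are the even and the odd functions. Otherwise $\mathcal K_+=\mathcal K_-=L^2(\pi)$.*

We prove the lemma in Subsection 4.2.

*Proof of Theorem 4.1.* Let $\mathcal M\neq0$ be a closed invariant subspace of a sector. It is preserved by each $P_\lambda^{(i)}$ and $E_J$, and $\mathcal M\cap\mathcal D$ is preserved by $\mathfrak L$.

Fix $\lambda>0$ with $\eta:=P_\lambda V_1\ne0$, and note that $\eta=-2P_\lambda D_11$. For a word $w$, let $\chi_w=1$ if its length is even and $\chi_w=\eta$ if it is odd. The map $g\mapsto\langle w1,g\rangle\chi_w$ equals $P_0w^*$ or $-2P_\lambda D_1P_0w^*$. In both cases it is a multiple of a word of some even length $2n$. By (4),
$$f\in\mathcal M\cap\mathcal D\quad\Longrightarrow\quad\chi_w(y_1)\,(Y^{uv})^{2n}\langle w1,f\rangle_1\in\mathcal M.\tag{9}$$

*Step 1: $\mathcal M$ contains a non-zero function of one block.* Let $\mathcal M_J$ consist of the functions in $\mathcal M\cap\mathcal D$ which depend only on the blocks in $J$. Choose $J$ minimal with $\mathcal M_J\neq0$. Suppose $|J|\ge2$, and relabel so that $1,2\in J$.

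For $f\in\mathcal M_J$, the functions
$$P_0^{(1)}f=\langle1,f\rangle_1\qquad\text{and}\qquad P_0^{(1)}S_{12}P_\lambda^{(1)}f=\partial_{21}^*\langle\eta,f\rangle_1$$
lie in $\mathcal M_{J\setminus\{1\}}$. By minimality and (F1), $\langle1,f\rangle_1=\langle\eta,f\rangle_1=0$.

Apply this conclusion to the image under $E_J$ of the function in (9). With $g=\langle w1,f\rangle_1$, it gives $E_J(Y^{uv})^{2n}g=0$. Pairing with $g$ and using (F2) yields $Y^{uv}g=0$. The functions $w1$ have dense span by Lemma 4.2, so every $Y^{uv}$ annihilates $\mathcal M_J$.

Choose a non-zero $f\in\mathcal M_J$ with $A^{(i)}f=\lambda_if$ for all $i$. By minimality, $\lambda_2>0$. If $3\in J$, then $S_{23}^{uv}$ preserves $\mathcal M_J$, and (3) gives
$$h_1(y_4)\big(\lambda_2h(y_3)-\lambda_3h(y_2)\big)f=0.$$
If $3\notin J$, then $0=-\sum_u\partial_{2u}^*Y^{u1}f=\lambda_2h_1(y_4)V_1(y_3)f$. In both cases the eigenfunction $f$ vanishes on a non-empty open set, contradicting Proposition 1.1(a).

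*Step 2: $\mathcal M$ contains a vector determined by its sector.* After relabelling, $\mathcal M\cap\mathcal D$ contains a non-constant $g(y_1)$. Choose $u$ with $\partial_ug\ne0$. Then $\mathcal M$ contains
$$P_\lambda^{(2)}S_{12}^{u1}g=\partial_ug(y_1)\,\eta(y_2).$$
By Lemma 4.2 there is a word $w$ with $\langle w1,\partial_ug\rangle\ne0$. We may take its length odd in the even sector and even in the other cases, so $\chi=\chi_w$ depends only on the sector. By (9), $\chi(y_1)Y^{2n}\eta(y_2)\in\mathcal M$.

The operator $H_{ij}=P_0^{(i)}P_\lambda^{(j)}S_{ij}P_\lambda^{(i)}P_0^{(j)}$ preserves $\mathcal M\cap\mathcal D$ and acts by
$$H_{ij}f=\eta(y_j)\,\langle\eta(y_i),f\rangle_{ij}.$$
Applying $H_{23}P_0^{(4)}$ gives $\pm\|Y^n\eta(y_2)\|^2\chi(y_1)\eta(y_3)$, which is non-zero by (F2) and (F3). Further operators $H_{ij}$ move a factor $\eta$ to any unoccupied block. So $\mathcal M$ contains $\chi(y_1)\eta(y_2)$, whatever relabelling was used.

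Since $\mathcal S_4$ is closed under adjoints, the orthogonal complement of $\mathcal M$ in its sector is also invariant. If it were non-zero, it would contain the same vector, which is impossible. ∎

### 4.2 Words and Central Symmetry

*Proof of Lemma 4.2.* Multiplication by $\sqrt\pi$ identifies $L^2(\pi)$ with $L^2(\mathbb R^k)$ and turns $D_u$ into $\partial_u$. We use this identification to speak of translations.

Suppose a bounded operator $Q$ commutes with every $P_\lambda$, and commutes (respectively anticommutes) with every $P_\mu D_uP_\lambda$. Then $Q$ preserves $\mathcal D$. Eigenfunction expansions of elements of $\mathcal D$ converge in $H^1(\pi)$, and $D_u$ is bounded from $H^1(\pi)$ to $L^2(\pi)$. So $QD_u=\pm D_uQ$ on $\mathcal D$, which is a core for $D_u$. Hence $Q$ commutes with (respectively reverses) translations.

Apply this first to the projection onto the closure of $\mathcal K_++\mathcal K_-$. Its range contains every translate of $\sqrt\pi$. The Fourier transform of $\sqrt\pi$ is real analytic, because $\pi$ has an exponential moment, so it is non-zero almost everywhere. The translates therefore have dense span, and $\mathcal K_++\mathcal K_-$ is dense.

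If $\pi$ is symmetric, then $P_\lambda$ preserves parity and $D_u$ reverses it, which proves the first assertion.

Now let $\pi$ be non-symmetric. If $\mathcal K_+\not\perp\mathcal K_-$, then some odd word $w$ has $\langle1,w1\rangle\ne0$. So $P_0$ is a multiple of the odd word $P_0wP_0$. This gives $\mathcal K_+=\mathcal K_-$, and both equal $L^2(\pi)$.

It remains to exclude $\mathcal K_+\perp\mathcal K_-$. In that case, let $\Theta=\pm1$ on $\mathcal K_\pm$. It is a unitary involution which fixes $1$, reverses translations, and commutes with $A+\sum_uD_u^2=q$. For bounded continuous $\varphi$ and $b\in\mathbb R^k$, it therefore conjugates multiplication by $\varphi(q(\cdot+b))$ to multiplication by $\varphi(q(\cdot-b))$.

Take products of such operators and pair with $1$. We find that, for $X\sim\pi$, the random functions $b\mapsto q(X+b)$ and $b\mapsto q(X-b)$ have the same law. Let $x_0$ be the barycentre of a non-empty set $\{q<C\}$, which is open and bounded. The corresponding sublevel sets of the two random functions have barycentres $x_0-X$ and $X-x_0$. These have the same law, so $\pi$ is symmetric about $x_0$, a contradiction. ∎

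## A Proof of Proposition 1.1

Assumption (B) passes to products and to linear changes of variable, so it suffices to treat $\pi$. Let $L$ bound $\|\nabla^2V\|$.

(a) The formula for the conjugated operator is a direct computation, and $q\to\infty$ gives a compact resolvent. The statement about eigenfunctions is unique continuation for second-order elliptic equations with smooth coefficients (Aronszajn, 1957). The kernel of $A$ consists of the constants, so $\pi$ satisfies a Poincaré inequality and has an exponential moment (Bakry, Gentil and Ledoux, 2014, Section 4.4). Every density satisfying (A1) is bounded (Negrea, 2019).

(b) By cutting off and mollifying, $C_c^\infty$ is dense in each Sobolev space $H^n(\pi)$. For $f\in C_c^\infty$, integration by parts gives
$$\|V_uf\|^2=\mathbb E[V_{uu}f^2]+2\langle V_uf,\partial_uf\rangle,\qquad\text{so}\qquad\|V_uf\|^2\le2L\|f\|^2+4\|\partial_uf\|^2.$$
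The higher derivatives of $V$ are bounded, so multiplication by any derivative of $V$ maps $H^{n+1}(\pi)$ boundedly into $H^n(\pi)$.

The operator $A$ is essentially self-adjoint on $C_c^\infty$, and Bochner's identity gives $\|\nabla^2f\|^2\le\|Af\|^2+L\|\nabla f\|^2$. Hence $\operatorname{Dom}(A)=H^2(\pi)$. The commutator $[\partial_u,A]=\sum_vV_{uv}\partial_v$ has coefficients which are bounded with all their derivatives. By induction, $f\in\operatorname{Dom}(A)$ and $Af\in H^n(\pi)$ imply $f\in H^{n+2}(\pi)$. So $\operatorname{Dom}(A^n)=H^{2n}(\pi)$. A linear change of variable gives the same conclusion for $A_\Lambda$.

(c) The semigroup $e^{-tA_\Lambda}$ is that of
$$d\mathbf X=-\Lambda\nabla V(\mathbf X)\,dt+\sqrt{2\Lambda}\,d\mathbf B.$$
Its solutions depend continuously on $\Lambda\succeq0$. Hence $e^{-A_{\Lambda+\delta I}}\to e^{-A_\Lambda}$ pointwise on bounded continuous functions, and so strongly on $L^2(\pi)$.

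On almost every translate of the range of $\Lambda$, this process is a non-degenerate reversible diffusion for the conditional law of $\pi$. As $t\to\infty$, $e^{-tA_\Lambda}$ therefore converges strongly to the average over these translates. Taking the range of $\Lambda$ to be the kernel of a given linear map yields the required conditional expectation. ∎
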